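\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{theorem}

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{proposition}[theorem]{Proposition}}
{\theorembodyfont{\slshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\upshape}\newtheorem{definition}[theorem]{Definition}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\AWC}{\mathcal{A}_{\mathcal{WC}}}
\newcommand{\us}{u_{son}}

\title{\LARGE \bf On safe stabilization using QP and Sontag's formula:\\
a short proof for nondegenerate CLF--CBF pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
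A control Lyapunov function (CLF) and a control barrier function (CBF) can be combined in a quadratic program (QP) that tracks Sontag's formula in a state-dependent seminorm. A theorem of van Gemert, Lazar and Weiland states that, under control sharing, the safe part of a CLF sublevel set is an invariant domain of attraction for the resulting control law. We derive this theorem from one convexity inequality, without solving the QP or studying the regularity of its solution. The proof covers any number of inputs, any gain, any choice of minimizer and every closed-loop trajectory. Invariance and Lyapunov stability need only control sharing. Convergence needs a nondegeneracy condition, which the original proof also uses and which holds if the CBF condition is strict or if the shared input is continuous. An example shows that it cannot be dropped. Trajectories exist for all time when the control law is continuous, and can fail to exist otherwise.
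\end{abstract}

\section{Introduction}
Control Lyapunov functions (CLFs) \cite{artstein} express stability as an inequality that is affine in the input, and Sontag's formula \cite{sontag} solves this inequality explicitly. Control barrier functions (CBFs) express safety by a second affine inequality, usually enforced through a quadratic program (QP) \cite{ames}. Since the two can conflict, the CLF inequality is often relaxed with a slack variable, which leaves only local stability guarantees \cite{jankovic}.

Several designs avoid the slack variable. In \cite{mestres}, the CLF inequality becomes a penalty term, and a domain of attraction is estimated by the safe part of a sublevel set on which the two inequalities are compatible. This requires tuning the penalty. In \cite{wang}, the QP is replaced by closed-form feedbacks, for single-input systems. The S-CBF-QP control law of van Gemert, Lazar and Weiland \cite{source} keeps the CBF constraint and minimizes the deviation from Sontag's formula, with a weight built from the CLF gradient. Their main result \cite[Thm.~III.5]{source} gives an explicit invariant domain of attraction $\AWC$.

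The proof in \cite{source} is the only one we know. It first argues that the control law is continuous, using the regularity of Sontag's formula, the Karush--Kuhn--Tucker conditions and Hager's sensitivity theorem \cite{hager}. It then treats the two switching regions separately, intersects tangent cones, and applies Nagumo's theorem \cite{blanchini} and Lyapunov's theorem.

In this paper we replace that chain by one observation: the CLF derivative selected by the QP is at most the larger of those given by Sontag's formula and by any other feasible input. The minimizer can therefore be compared with a \emph{constant} input, and its regularity plays no role. The rest is the mean value theorem and compactness. For convergence we keep one fact that \cite{source} regards as part of being a CBF, namely that $L_gh\neq0$ where Sontag's formula is not strictly feasible. A continuous shared input can be used in its place. If both are dropped, the theorem is false (Section~\ref{sec:example}). Existence of trajectories is proved in Section~\ref{sec:exist} for a continuous control law, which is the setting of the argument in \cite{source}.

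Some ingredients are borrowed. The rewriting \eqref{eq:cost} of the cost is from \cite{source}, where the decrease of the CLF is inferred from it without further detail. Proving invariance by a scalar differential inequality is standard, see \cite{konda,maghenem}. Freezing a strictly feasible input near a point is the local step of Artstein's construction \cite{artstein}. The degenerate points below belong to the set identified in \cite{alyaseen} as containing all discontinuities of minimum-norm safe controllers.

\section{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm. Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $f,g$ continuous, and an equilibrium pair $(x_e,u_e)$.

Let $W,h:\R^n\to\R$ be continuously differentiable. As in \cite{source}, $W$ is convex with $W(x_e)=0<W(x)$ for $x\neq x_e$, and $h$ is concave with $h(x_e)>0$. The safe set is $\cC:=\{h\geq0\}$. If $w_\epsilon>0$ denotes the minimum of $W$ on the sphere $\|x-x_e\|=\epsilon$, then convexity gives
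\begin{equation}\label{eq:proper}
W(x)\geq w_\epsilon\|x-x_e\|/\epsilon\quad\text{for }\|x-x_e\|\geq\epsilon.
\end{equation}
Fix a continuous, strictly increasing function $\alpha_h:\R\to\R$ with $\alpha_h(0)=0$. Write $L_gh:=\nabla h^\top g$ and
\begin{align*}
\dot W(x,u)&:=\nabla W(x)^\top(f(x)+g(x)u),\\
H(x,u)&:=\nabla h(x)^\top(f(x)+g(x)u)+\alpha_h(h(x)).
\end{align*}
Both $\dot W$ and $H$ are continuous, and affine in $u$. The \emph{feasible} inputs at $x$ form the convex set $\cU(x):=\{u:H(x,u)\geq0\}$. We assume that $h$ is a CBF, i.e., $\cU(x)\neq\emptyset$ for all $x\in\cC$.

\begin{definition}[cf.\ \cite{grammatico,source}]\label{def:share}
An input $u$ is \emph{shared} at $x$ if $u\in\cU(x)$ and $\dot W(x,u)<0$. The pair $W,h$ has the \emph{control sharing property} on a neighborhood $\cA\subseteq\cC$ of $x_e$ if there is a shared input at every $x\in\cA\setminus\{x_e\}$.
\end{definition}

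This includes the CLF decrease condition on $\cA$. Let $c^\ast>0$ be such that
\[
\AWC:=\{x\in\cC:W(x)\leq c^\ast\}\subseteq\cA.
\]
In \cite{source}, $c^\ast$ is the largest such number. By \eqref{eq:proper}, $\AWC$ is compact. It is also convex and a neighborhood of $x_e$.

\subsection{S-CBF-QP}
Let $a(x):=\dot W(x,u_e)$ and $b(x):=\nabla W(x)^\top g(x)$, so that $\dot W(x,u)=a+b(u-u_e)$. Sontag's formula with gain $\gamma>0$, in the form used in \cite{source}, is
\begin{equation}\label{eq:son}
\us(x):=u_e-\frac{a+\gamma\sqrt{a^2+\|b\|^4}}{\|b\|^2}\,b^\top
\end{equation}
if $b\neq0$, and $\us(x):=u_e$ if $b=0$.

\smallskip
\noindent\textbf{S-CBF-QP problem:}
\begin{equation}\label{eq:qp}
\min_{u\in\cU(x)}\ (u-\us(x))^\top b(x)^\top b(x)\,(u-\us(x)).
\end{equation}
The cost equals
\begin{equation}\label{eq:cost}
\big(\dot W(x,u)-\dot W(x,\us(x))\big)^2.
\end{equation}
A nonempty $\cU(x)$ is a closed half-space or $\R^m$, so its image under $\dot W(x,\cdot)$ is closed and a minimizer exists. It need not be unique. Define
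\begin{align*}
\cR_1&:=\{x\in\cC:H(x,\us(x))\geq0\},\\
\cR_2&:=\{x\in\cC:H(x,\us(x))\leq0\}.
\end{align*}
The hybrid control law $\phi$ equals $\us$ on $\cR_1$ and an arbitrary minimizer of \eqref{eq:qp} elsewhere. On $\cR_1$, $\us$ is feasible and has zero cost. Hence \emph{$\phi(x)$ always minimizes \eqref{eq:qp}}, and Section~\ref{sec:main} uses nothing else about $\phi$. We also let $\phi$ be a minimizer outside $\cC$ wherever \eqref{eq:qp} is feasible, so that safety is not built into the definition.

A \emph{trajectory} is a differentiable map $x:[0,T)\to\R^n$, $0<T\leq\infty$, that satisfies \eqref{eq:sys} with $u=\phi(x)$. As in \cite[Def.~II.1]{source}, stability notions refer to all trajectories. A set is \emph{invariant} if no trajectory starting in it leaves it. The point $x_e$ is \emph{asymptotically stable} in a set if it is Lyapunov stable and every trajectory on $[0,\infty)$ starting in that set tends to $x_e$.

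\subsection{Motivating example and problem statement}\label{sec:example}
Pointwise control sharing does not by itself give convergence. Let $W=\|x\|^2/2$, $h=1-x_2^2$ and $z:=x_1-1$, and consider
\begin{equation}\label{eq:ex}
\dot x_1=u,\qquad \dot x_2=-x_2\big(z(u+z)+h^2\big),
\end{equation}
with $(x_e,u_e)=(0,0)$, $\gamma=1$ and any $\alpha_h$. Then
\begin{align*}
\dot W(x,u)&=x_1u-x_2^2\big(z(u+z)+h^2\big),\\
H(x,u)&=2x_2^2\big(z(u+z)+h^2\big)+\alpha_h(h).
\end{align*}
On $\cC\setminus\{0\}$, the input $u=0$ is shared unless $x_2=0$ or $z=h=0$, and in those cases $u=-x_1$ is shared. So we may take $\cA=\AWC=\cC\cap\{W\leq2\}$. Since $a\leq0$, we have $|\us|\leq|b|$, so $\cR_1$ is a neighborhood of the origin, as \cite{source} requires. Multiplying $f$ and $g$ by $\min\{1,e^{2-W}\}$ makes them globally Lipschitz, keeps $W$ a CLF and $h$ a CBF, and changes nothing on $\AWC$.

For $x_2=1$ and $0<z\leq1/2$ we have $a=-z^2$, $b=1$, $\cU(x)=[-z,\infty)$ and
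\[
\us(x)=z^2-\sqrt{z^4+1}\leq z^2-1<-z.
\]
The unique minimizer is therefore $\phi(x)=-z$. Hence $x(t)=(1+e^{-t}/2,\,1)$ is a trajectory in $\AWC$, and it tends to $(1,1)\neq x_e$.

The limit point lies in $\cR_2$ and has $L_gh=0$. The proof of \cite[Lemma~III.1]{source} rules out such points on the ground that $h$ is a CBF. This is valid for the \emph{strict} CBF condition of \cite{jankovic,wang}, which requires $H>0$ wherever $L_gh=0$. We state the requirement explicitly, in a weaker form.

\begin{definition}\label{def:nondeg}
The pair $W,h$ is \emph{nondegenerate} if each $y\in\AWC\setminus\{x_e\}$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $L_gh(y)\neq0$ or $y\notin\cR_2$;
\item[(b)] shared inputs $k(x)$, $x\in\AWC\setminus\{x_e\}$, can be chosen so that $k$ is continuous at $y$.
\end{itemize}
\end{definition}

Condition (a) is the one used in \cite{source}. Condition (b) holds if the control input in \cite[Def.~III.4]{source} is read as a constant or as a continuous feedback. By Lemma~\ref{lem:key} below, it also holds with $k=\phi$ whenever $\phi$ is continuous.

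\emph{Problem statement:} Prove that $\AWC$ is invariant and, for nondegenerate pairs, a domain of attraction, using no formula for $\phi$ and no regularity of $\phi$.

\section{Main results}\label{sec:main}
Define the continuous function
\[
\sigma(x):=\min\{1,\gamma\}\sqrt{a(x)^2+\|b(x)\|^4}.
\]

\begin{lemma}\label{lem:key}
If $u$ is shared at $x$, then
\begin{equation}\label{eq:key}
\dot W(x,\phi(x))\leq\max\{-\sigma(x),\dot W(x,u)\}<0.
\end{equation}
\end{lemma}

\begin{proof}
Let $s:=\dot W(x,\us(x))$. If $b\neq0$, then $s=-\gamma\sqrt{a^2+\|b\|^4}$ by \eqref{eq:son}. If $b=0$, then $s=a=\dot W(x,u)<0$. In both cases $s\leq-\sigma(x)<0$.

Suppose that $\dot W(x,\phi(x))$ exceeds both $s$ and $\dot W(x,u)$. A small step from $\phi(x)$ towards $u$ stays in the convex set $\cU(x)$ and brings $\dot W$ strictly closer to $s$. This lowers the cost \eqref{eq:cost}, contradicting minimality.
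\end{proof}

We can now prove the theorem of \cite{source}.

\begin{theorem}\label{thm:main}
Let $W,h$ have the control sharing property on $\cA$. For any $m\geq1$, any $\gamma>0$ and any choice of minimizers in $\phi$, system \eqref{eq:sys} with $u=\phi(x)$ satisfies:
\begin{itemize}
\item[(i)] $\AWC$ is invariant and $x_e$ is Lyapunov stable;
\item[(ii)] if the pair $W,h$ is nondegenerate, then $x_e$ is asymptotically stable in $\AWC$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $x(\cdot)$ be a trajectory with $x(0)\in\AWC$.

\emph{(i)} Suppose that $h(x(t_1))<0$, and let $t_0$ be the last time before $t_1$ with $h=0$. On $(t_0,t_1]$, feasibility of $\phi$ gives $\frac{d}{dt}h\geq-\alpha_h(h)\geq0$. Thus $h(x(t_1))\geq0$, a contradiction.

Suppose that $W(x(t_1))>c^\ast$, and let $t_0$ be the last time before $t_1$ with $W=c^\ast$. Then $x(t_0)\in\AWC\setminus\{x_e\}$, so $\frac{d}{dt}W<0$ at $t_0$ by \eqref{eq:key}. This contradicts $W>c^\ast$ on $(t_0,t_1]$.

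Hence $\AWC$ is invariant. By \eqref{eq:key} and $\nabla W(x_e)=0$, $W(x(t))$ is nonincreasing. By \eqref{eq:proper}, a trajectory that starts in the neighborhood $\AWC\cap\{W<w_\epsilon\}$ of $x_e$ therefore stays within distance $\epsilon$ of $x_e$.

\emph{(ii)} Let $T=\infty$ and $\ell:=\lim_{t\to\infty}W(x(t))$. By \eqref{eq:proper} it suffices to exclude $\ell>0$. The mean value theorem gives points $y_j=x(\tau_j)$, $\tau_j\in(j,j+1)$, with
\[
\dot W(y_j,\phi(y_j))=W(x(j+1))-W(x(j))\to0.
\]
Pass to a subsequence with $y_j\to y\in\AWC$. If $\ell>0$, then $y\neq x_e$. We claim that there is a shared input $u$ at $y$ and a sequence $u_j\to u$ with $u_j$ shared at $y_j$ for large $j$.

Under (b), take $u=k(y)$ and $u_j=k(y_j)$. Under (a), take a shared input $u$ at $y$. We may assume $H(y,u)>0$. Indeed, if $L_gh(y)\neq0$, add a small positive multiple of $L_gh(y)^\top$ to $u$. Otherwise $H(y,u)=H(y,\us(y))>0$, because $y\notin\cR_2$. Both inequalities are now strict, so $u_j=u$ works.

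Apply \eqref{eq:key} to $(y_j,u_j)$ and let $j\to\infty$. This gives $0\leq\max\{-\sigma(y),\dot W(y,u)\}$, which contradicts \eqref{eq:key} at $(y,u)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:key} uses only the convexity of $\cU(x)$. Part (i), and part (ii) under condition (b), therefore hold for finitely many simultaneous CBF constraints, as used for the tumor model in \cite{source}, provided that the shared inputs satisfy all of them. The first paragraph of (i) is then applied to each barrier function.
\end{remark}

\section{Existence of closed-loop trajectories}\label{sec:exist}
Theorem~\ref{thm:main} applies to every trajectory, and its proof does not depend on this section. In \cite{source}, existence of trajectories rests on continuity of $\phi$ and Nagumo's theorem. We prove the case needed directly from Peano's theorem \cite[Ch.~II]{hartman}: a continuous vector field on $\R^n$ has a solution from every point, and a maximal forward solution that stays in a compact set is defined for all $t\geq0$.

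\begin{proposition}\label{prop:exist}
Let $W,h$ have the control sharing property on $\cA$, and let the restriction of $\phi$ to $\AWC$ be continuous. Then a trajectory defined on $[0,\infty)$ starts from every point of $\AWC$.
\end{proposition}

\begin{proof}
Extend $f+g\phi$ from $\AWC$ to a continuous field $F$ on $\R^n$ by composing it with the nearest-point projection onto $\AWC$. Set $G(x):=F(x)+\mu(x)(x_e-x)$, where
\[
\mu:=\max\big\{0,\,-\nabla h^\top F-\alpha_h(\max\{h,0\})\big\}/h(x_e).
\]
On $\AWC$ we have $\mu=0$, so $G=f+g\phi$. Where $h<0$, concavity gives $\nabla h(x)^\top(x_e-x)\geq h(x_e)$, so $\nabla h^\top G\geq0$. The invariance argument in Theorem~\ref{thm:main}(i) thus applies to $\dot x=G(x)$. Its solutions from $\AWC$ stay in this compact set, so they are trajectories, and Peano's theorem gives the claim.
\end{proof}

\begin{remark}
Continuity holds in the following case. Let $m=\gamma=1$, let (a) hold on $\AWC\setminus\{x_e\}$, and let $\cR_1$ be a neighborhood of $x_e$. Assume the small control property: $\dot W(x,\kappa(x))<0$ for $x\neq x_e$ near $x_e$, for some continuous $\kappa$ with $\kappa(x_e)=u_e$. On $\AWC\setminus\{x_e\}$ we have $b\neq0$ or $a<0$, so
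\[
\us-u_e=-b^3\big/\big(\sqrt{a^2+b^4}-a\big)
\]
is continuous there. Near $x_e$ we have $a\leq|b||\kappa-u_e|$, so $|\us-u_e|\leq2|\kappa-u_e|+|b|\to0$. Let $\phi(x)$ be the feasible input nearest to $\us(x)$. It is a minimizer, and the only one if $b\neq0$. Where $L_gh\neq0$,
\[
\phi=\us+\max\{0,-H(x,\us)\}/L_gh,
\]
and $\phi=\us$ in a relative neighborhood of every other point of $\AWC$. Hence $\phi$ is continuous on $\AWC$.
\end{remark}

\begin{remark}
For other $\gamma$ or $m$, the continuity asserted in \cite[Cor.~III.3]{source} can fail, and existence can fail with it. In both examples below, $W=\|x\|^2/2$ on $\R^2$, $(x_e,u_e)=(0,0)$, and control sharing and (a) hold on all of $\cC$.

First let $\gamma=2$, $h\equiv1$, $\dot x_1=x_2+u$ and $\dot x_2=-x_2$, so that $\phi=\us$. Near $(0,1)$ and for $x_1\neq0$, we have $x_1\dot x_1=x_2^2-2\sqrt{a^2+x_1^4}<0$. A trajectory from $(0,1)$ must therefore initially keep $x_1=0$. But there $\phi=0$ and $\dot x_1=x_2\neq0$, so no such trajectory exists.

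Next let $\gamma=1$, $\dot x=u\in\R^2$, $h=1+x_1$ and $\alpha_h(s)=s/2$. For $x_2\neq0$ the optimal cost is zero, so every minimizer has $x^\top u=-\|x\|^2$ and $u_1\geq-(1+x_1)/2$. Near $(2,0)$ this gives $x_2u_2\leq x_1(1-x_1)/2<-1/2$, so every choice of $\phi$ is unbounded. For $x_2=0$ and $x_1>1$, the component $u_2$ is free. With the choice $u_2=1$, the preceding argument shows that no trajectory starts at $(2,0)$.
\end{remark}

\section{Conclusions}
The guarantees of the S-CBF-QP control law follow from inequality \eqref{eq:key}, which compares the minimizer with any shared input. Under control sharing it gives invariance of $\AWC$ and Lyapunov stability. For nondegenerate pairs, passing to the limit in the same inequality gives convergence, and example \eqref{eq:ex} shows that convergence can fail for degenerate ones. Continuity of the control law is used only to ensure that trajectories exist.

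\end{document}
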